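# The price of greed for a two-state Maxwell demon with noisy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Previous studies of a two-state Maxwell demon with a noisy sensor estimate the state with a Bayesian filter and then maximize the work of the coming cycle. We ask what this greedy choice costs in the long run, assuming symmetric measurement errors and energy levels that are held fixed between measurements. For all cycle times and error rates, we derive a closed-form upper bound on the work of any feedback policy, and we prove that the greedy demon always extracts at least half of it. Planning ahead can thus at most double the work, and the factor of two is sharp. As the readings become uninformative at fixed cycle time, the fraction of the sensor's Shannon capacity that the best policy converts to work tends to one, with a square-root correction that we find exactly. The greedy fraction tends to at most two thirds. In the same limit, we calculate the value of remembering $L$ readings and the critical exponent of the discord order parameter under optimal control.

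## 1. Introduction

In 1929, Szilárd described an engine that measures one bit, converts it to work, and starts afresh [1]. Because no cycle affects the next, the best way to run his engine is to do as well as possible in each cycle separately. Measurement errors change the situation. Old readings now help to interpret new ones, so that information has two uses: it can be converted to work today or kept to sharpen tomorrow's estimate. The second law for repeated feedback bounds the work by the information acquired [2, 3], but it does not say when that information should be spent.

Bauer et al. studied a two-state engine that bases its action on the whole history of its noisy readings [4]. Bechhoefer simplified their engine by holding the energy levels constant during each cycle and recast it as a controlled hidden Markov model (HMM) [5]. In both studies, memory increases the work and leads to phase transitions, beyond which the demon sometimes overrules its latest reading (see also [6]). Both demons are *greedy*: given the filter estimate, they maximize the work of one cycle. Although [5] notes that dynamic programming is the general tool for such problems, neither study asks how much a demon could gain by planning ahead.

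Optimization over many cycles is better understood for harmonic systems with Gaussian noise [7–9]. Sandberg et al. [7], and recently Mottes and Brenner [8], find efficiencies that tend to one for weak measurements, with a deficit linear in the information acquired. In those models, the feedback does not affect how much the sensor learns. In a two-state system, it does. Huang has compared greedy and far-sighted agents in a different setting, where work is extracted from a correlated stream of quantum states [10].

Here, we determine the worst-case price of greed for the demon of [5]: it is exactly a factor of two. The proof rests on a finite-time sharpening of the second law for this model, which becomes tight for weak measurements. In that limit, we will see that a far-sighted demon also differs qualitatively from a greedy one, both in its use of memory and in how often it trusts its sensor.

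## 2. A two-state demon

### 2.1. Dynamics and filtering

Let us recall the model of [5], setting $kT=1$. At the start of cycle $k$, a particle occupies the left ($x_k=-1$) or right ($x_k=+1$) well of a symmetric potential. Initially, the two are equally likely. The demon receives a reading $y_k=\pm1$, which is wrong with probability $b\in[0,\frac12)$, independently of everything else. It raises one well by $|E_k|$, waits a time $\tau$, and lowers the well again. We take $E_k>0$ to mean that the left well is raised. The particle leaves the raised well at rate $1$ and enters it at rate $e^{-|E_k|}$. We allow $0<\tau\le\infty$, where $\tau=\infty$ means complete relaxation, and define

$$s=1-2b,\qquad K=\coth\tau,\qquad u=E/2,\qquad \mu=\tanh u .$$

Given the readings $y^k=\{y_1,\dots,y_k\}$, the demon's knowledge is described by the polarizations $m_k=\mathbb E[x_k|y^k]$ and $q_k=\mathbb E[x_{k+1}|y^k]$ at the beginning and end of the cycle. During the cycle, the polarization relaxes towards $\mu$ at the rate $1+e^{-|E|}=2/(1+|\mu|)$. Its change $\Delta$ and the expected work extracted, $r$, are thus

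$$\Delta\equiv m-q=g\,(m-\mu),\qquad r=u\Delta,\qquad g=1-e^{-2\tau/(1+|\mu|)}. \tag{1}$$

Since $1-e^{-t}$ is increasing and concave,

$$\frac{g_0}{1+|\mu|}\le g\le g_0,\qquad g_0\equiv1-e^{-2\tau}=\frac{2}{K+1}. \tag{2}$$

The next reading equals $y$ with probability $\frac12(1+sqy)$. Bayes' theorem then updates the polarization to

$$\frac{q+sy}{1+sqy}=q+\xi,\qquad \xi=\frac{sy(1-q^2)}{1+sqy}. \tag{3}$$

Write $\mathbb E_q$ for the average over this reading. Then $|\xi|\le2s$, $\mathbb E_q\xi=0$, and

$$\sigma^2\equiv\mathbb E_q\xi^2=\frac{s^2(1-q^2)^2}{1-s^2q^2},\qquad s^2(1-2q^2)\le\sigma^2\le s^2. \tag{4}$$

### 2.2. Policies

A *policy* specifies each $E_k$ as a function of $y^k$. Angle brackets denote long-run averages, $\langle F\rangle=\lim N^{-1}\sum_{k\le N}\mathbb EF_k$, and $P(\cdot)$ denotes the corresponding frequency of an event. If the limits do not exist, we take any sequence of $N$ along which the averages in use converge. Our bounds hold for every such sequence.

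The work per cycle is $W=\langle r\rangle$, and the power is $W/\tau$. We compare two quantities:

- $W_{\rm g}$, the work of the *greedy* demon, which picks at each step any $u$ that maximizes $r$ for the current $m$. This is the protocol with memory in [5].
- $W^*$, the supremum of $W$ over all policies.

Our main tool is a balance relation. Since $m_{k+1}=q_k+\xi_{k+1}$, a telescoping sum shows that, for any policy and any bounded function $V$,

$$\langle V(m)-V(q)\rangle=\langle\,\mathbb E_qV(q+\xi)-V(q)\rangle. \tag{5}$$

In words, what relaxation removes, measurement must supply. Bounding a long-run reward by means of a trial function $V$ is a standard idea in dynamic programming [11].

### 2.3. Two ways to lose work

A polarization $m$ lowers the Shannon entropy from $\ln2$ by

$$\phi(m)=\int_0^m\operatorname{artanh}t\;dt=\sum_{n\ge1}\frac{m^{2n}}{2n(2n-1)}.$$

The *capacity* of the sensor [12] is $C=\phi(s)=\frac12s^2+O(s^4)$. The mutual information gained from one reading is $\mathbb E_q\phi(q+\xi)-\phi(q)=C-\phi(sq)$. Choosing $V=\phi$ in (5) therefore gives

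$$W=C-\langle\phi(sq)\rangle-\langle\Sigma\rangle, \tag{6}$$

where $\Sigma=\phi(m)-\phi(q)-u\Delta$ is the entropy produced in a cycle. Because $q$ lies between $\mu$ and $m$,

$$\Sigma=\int_q^m(\operatorname{artanh}t-\operatorname{artanh}\mu)\,dt\ \ge\int_q^m(t-\mu)\,dt=\Big(\frac1g-\frac12\Big)\Delta^2\ge\frac K2\Delta^2. \tag{7}$$

Equation (6) contains the second law, $W\le C$, and displays the demon's dilemma. If it spends its polarization quickly, it dissipates. If it spends slowly, $|q|$ grows, and the sensor reports what the demon already knows.

## 3. Bounds on the extracted work

The two losses cannot both be avoided. The following result says how much must be lost, and how much worse greed can make matters.

**Theorem 1.** *For $0<\tau\le\infty$ and $0\le b<\frac12$, let $\lambda$ be the unique root in $(0,1)$ of*

$$(1-\lambda)^2=s^2\lambda\,(K-1+\lambda). \tag{8}$$

*Then*

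$$\boxed{\ \tfrac12\lambda C\ \le\ W_{\rm g}\ \le\ W^*\ \le\ \lambda C\ } \tag{9}$$

*In particular, no policy extracts more than twice the work of the greedy demon.*

The upper bound comes from an inequality for a single cycle. In appendix A.1, we show that for every $m$ and $u$,

$$u\Delta\le\lambda\left[\phi(m)-\phi(q)+\tfrac12s^2q^2\right]. \tag{10}$$

Since $\phi(sq)\ge\frac12s^2q^2$, the balance relation shows that the bracket averages to at most $C$. Thus, $W\le\lambda C$. The lower bound is proved in appendices A.2 and A.3.

For example, $\tau=1$ and $b=0.4$ give $\lambda\approx0.81$. With complete relaxation, $\lambda=1/[2(1-b)]$.

## 4. Weak measurements

We now show that the upper bound becomes tight for a poor sensor. Define

$$\epsilon=s\sqrt K,\qquad\alpha=s/\sqrt K,$$

so that $\alpha\le s\le\epsilon$ and $s^2=\alpha\epsilon$.

Intuitively, a demon that spends a small fraction $\beta$ of its polarization in each cycle accumulates $\langle m^2\rangle\approx s^2/(2\beta)$. Relative to $C$, the two losses in (6) are then about $s^2/(2\beta)$ and $K\beta/2$. Their sum is smallest at $\beta=\alpha$, where it equals $\epsilon$.

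To turn this estimate into a proof, we need two moment bounds. If a policy always has $|q|\le(1-\beta)|m|$, with $0<\beta\le1$, then

$$\langle m^2\rangle\le s^2/\beta,\qquad\langle m^4\rangle\le20\,s^4/\beta^2. \tag{11}$$

The first follows from (4) and (5) with $V=m^2$. For the second, take $V=m^4$ and use $4q\xi^3\le2q^2\xi^2+2\xi^4$, which gives $\beta\langle m^4\rangle\le8s^2\langle q^2\rangle+12s^4$.

### 4.1. A patient demon

For $\epsilon<1$, define the *patient* demon by the rule

$$\tanh(E_k/2)=(1-\alpha/g_0)\,m_k, \tag{12}$$

and call its work $W_{\rm p}$. Note that $\alpha/g_0\le\epsilon$. Choosing $\mu=m$ would make the filter distribution an equilibrium one, as in the reversible feedback of Horowitz and Parrondo [13]. The patient demon stays just short of that choice.

**Theorem 2.** *There is a constant $A_0$, independent of $\tau$ and $b$, such that whenever $\epsilon<1$,*

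$$1-\epsilon-A_0\epsilon^{3/2}\le\frac{W_{\rm p}}C\le\frac{W^*}C\le\frac1{1+\epsilon}.$$

*Thus, uniformly in the cycle time,*

$$\boxed{\ W^*/C=1-(1-2b)\sqrt{\coth\tau}+O(\epsilon^{3/2})\ } \tag{13}$$

*Proof.* Since $K-1+\lambda\ge K\lambda$, equation (8) implies $1-\lambda\ge\epsilon\lambda$. This and (9) give the upper bound.

For the lower bound, (2) and (12) imply

$$\frac{\alpha|m|}{1+|m|}\le|\Delta|\le\alpha|m|,$$

and $\Delta$ has the sign of $m$. From (11) with $\beta=\alpha/2$, we have $\langle|m|^n\rangle=O(\epsilon^{n/2})$ for $n\le4$. Next, $m^2-q^2\ge\alpha(2-\alpha)m^2(1-|m|)$, and the left side averages to at most $s^2$. Hence

$$\langle q^2\rangle\le\langle m^2\rangle\le\tfrac12\epsilon+O(\epsilon^{3/2}). \tag{14}$$

Now take $V=m^2/2+m^4/12$. For $m\ge0$, we have $0\le\mu\le q\le m$ and $u\ge V'(\mu)$. Thus,

$$V(m)-V(q)-r\le\int_q^m[V'(t)-V'(\mu)]\,dt\le(1+m^2)\Big(\frac1g-\frac12\Big)\Delta^2\le\frac{s^2}2\left[m^2+O(|m|^3)\right].$$

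The last step uses $1/g-1/2\le\frac12K(1+2|m|)$ and $K\alpha^2=s^2$. The case $m<0$ is symmetric. On the measurement side, (4) and $|\xi|\le2s$ give

$$\mathbb E_qV(q+\xi)-V(q)\ge\tfrac12(1+q^2)\sigma^2+\tfrac13q\,\mathbb E_q\xi^3\ge\frac{s^2}2\left(1-q^2-2q^4-\tfrac43s|q|\right).$$

Combining these two inequalities with (5) and (14), we find $W_{\rm p}\ge\frac12s^2[1-\epsilon-O(\epsilon^{3/2})]$. Finally, $C=\frac12s^2[1+O(\epsilon^2)]$. All implied constants are absolute. ∎

At fixed $\tau$, the relative deficit in (13) scales as $\sqrt C$, in contrast with the linear deficit of the Gaussian engines [7, 8]. The square root comes from the compromise between the two losses.

### 4.2. The factor of two is sharp

For the greedy demon, appendix A.2 shows that $u=m/2+O(m^2)$ and that (11) applies with $\beta=1/[e(K+1)]$. Fix $\tau$. Then (1) and (2) give

$$r=\tfrac14g_0m^2+O(|m|^3),\qquad m^2-q^2=g_0\left(1-\tfrac14g_0\right)m^2+O(|m|^3).$$

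Hence $r=(m^2-q^2)/(4-g_0)+O(|m|^3)$. By (4), (5) and (11), $\langle m^2-q^2\rangle=s^2+O(s^4)$ and $\langle|m|^3\rangle=O(s^3)$. Together with Theorem 2, this proves that, at fixed $\tau$,

$$\boxed{\ \lim_{b\to1/2}\frac{W_{\rm g}}C=\frac2{3+e^{-2\tau}},\qquad\lim_{b\to1/2}\frac{W^*}{W_{\rm g}}=\frac{3+e^{-2\tau}}2\ } \tag{15}$$

Letting $\tau\to0$ and recalling Theorem 1, we conclude that $\sup_{\tau,b}W^*/W_{\rm g}=2$. Neither constant in (9) can be improved.

The factor has a familiar origin. In linear response, a tightly coupled engine run at maximum power dissipates half of the free energy it consumes [14]. The greedy demon runs at maximum power, but its fuel arrives at a rate limited by the sensor. It would do better to aim for efficiency.

## 5. Finite memories

The patient demon remembers about $1/\alpha$ readings. How well can one do with fewer? Let $W_L$ be the supremum of $W$ over policies in which $E_k$ is a fixed, possibly nonlinear, function of the last $L$ readings.

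**Theorem 3.** *For fixed $L\ge1$ and $0<\tau\le\infty$,*

$$\boxed{\ \lim_{b\to1/2}\frac{W_L}C=\frac L{L+\coth\tau}\ } \tag{16}$$

*The limit is attained by weights that decrease linearly with age,*

$$\tanh(E_k/2)=s\sum_{j=0}^{L-1}\frac{L-j+\frac12(K-1)}{L+K}\;y_{k-j}. \tag{17}$$

*Proof.* Since doing nothing gives $W=0$, it suffices for the upper bound to consider a sequence of rules with $s\to0$ and $W\ge0$. By (6) and (7), $\langle\Delta^2\rangle=O(s^2)$. Since $g\ge g_0/2$ and $|\xi|\le2s$, both $\langle(m-\mu)^2\rangle$ and $\langle(\mu_{k+1}-\mu_k)^2\rangle$ are $O(s^2)$, too.

Every string of $L+1$ readings has probability at least $b^{L+1}$, and any two windows of length $L$ are connected by at most $L$ shifts. The $2^L$ values of $\mu$ therefore lie within $O(s)$ of each other. Call one of them $\mu_s$, and write

$$\mu_k=\mu_s+s\tilde\mu_k,\qquad m_k=\mu_s+s\tilde m_k,\qquad\Delta_k=s\tilde\Delta_k .$$

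Along a subsequence, $\mu_s\to\bar\mu$ and all $2^L$ values of $\tilde\mu$ converge. If $|\bar\mu|=1$, then $\langle\phi(sq)\rangle/C\to1$, and $W/C\to0$. We may thus assume that $|\bar\mu|<1$.

The recursion $\tilde m_{k+1}=(1-g_k)\tilde m_k+g_k\tilde\mu_k+\xi_{k+1}/s$ contracts uniformly, so that $\tilde m_k$ is uniformly bounded after a transient. It follows that $g_k\to\bar g\le g_0$ and $\xi_k/s-(1-\bar\mu^2)y_k\to0$, uniformly. Any fixed number of consecutive readings become independent fair coin flips, and the contraction makes the influence of older readings geometrically small. Averages therefore converge to those of the stationary process

$$\tilde m_{k+1}=\tilde m_k-\tilde\Delta_k+(1-\bar\mu^2)y_{k+1},\qquad\tilde\Delta_k=\bar g\,(\tilde m_k-\tilde\mu_k),$$

driven by fair coin flips. Set $\bar K=2/\bar g-1\ge K$. Expanding (6) and the first integral in (7) about $\bar\mu$ gives

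$$1-\frac WC\ \to\ \bar\mu^2+\frac{\bar K\langle\tilde\Delta^2\rangle}{1-\bar\mu^2}. \tag{18}$$

Let $\chi_j=\langle\tilde m_ky_{k-j}\rangle$. Then $\chi_0=1-\bar\mu^2$ and $\langle\tilde\Delta_ky_{k-j}\rangle=\chi_j-\chi_{j+1}$. For $j\ge L$, the reading $y_{k-j}$ is independent of $\tilde\mu_k$. Hence $\chi_{j+1}=(1-\bar g)\chi_j$ for these $j$, and $\sum_{j\ge L}(\chi_j-\chi_{j+1})^2=\chi_L^2/\bar K$. The Bessel and Cauchy–Schwarz inequalities now give

$$\bar K\langle\tilde\Delta^2\rangle\ge\bar K\sum_{j<L}(\chi_j-\chi_{j+1})^2+\chi_L^2\ge\frac{\bar K\chi_0^2}{L+\bar K}.$$

The right side of (18) is thus at least $\bar\mu^2+(1-\bar\mu^2)K/(L+K)\ge K/(L+K)$.

For the rule (17), the same expansion applies with $\bar\mu=0$. Here $\tilde\Delta$ is linear in the readings, and $\chi_j=1-j/(L+K)$ for $j\le L$. Every inequality is then an equality. ∎

For $\tau=\infty$, the limit is $L/(L+1)$. In effect, the demon cashes each reading in equal installments, much as in the optimal step equilibrations of Nulton et al. [15]. Notice that the deficit decays only as $1/L$, even though the particle equilibrates completely in every cycle. The correlations that make old readings valuable are created by the feedback itself. Without feedback, by contrast, the filter forgets exponentially fast [6].

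## 6. Discord

The discord order parameter of [5] is $\mathcal D=1-\langle y\hat x\rangle$, where $\hat x=\operatorname{sgn}m$ is the more likely state and ties are broken arbitrarily. Simulations of the greedy demon in [5] show a jump to $\mathcal D=1$ at $b=\frac12$ and, for long cycles, no discord at smaller $b$.

For $\tau=\infty$ and $0<b<\frac12$, the latter observation is exact. Let $h=\operatorname{artanh}s$. Since $q=\mu$, the update (3) reads $\operatorname{artanh}m_k=u_{k-1}+hy_k$, with $u_0=0$. Appendix A.2 shows that $|m|\ge\tanh2|u|$, so that $|u_k|\le\frac12(|u_{k-1}|+h)$. By induction, $|u_k|<h$, and the greedy demon never overrules a reading.

Both features disappear when the demon plans ahead.

**Theorem 4.** *For each $A>0$, there are positive constants $\epsilon_0,c_1,c_2$, independent of $\tau$ and $b$, with the following property. If $\epsilon\le\epsilon_0$, every policy with $W/C\ge1-\epsilon-A\epsilon^{3/2}$ satisfies*

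$$\boxed{\ c_1\sqrt\alpha\le1-\mathcal D\le c_2\sqrt\alpha,\qquad\alpha=(1-2b)\sqrt{\tanh\tau}\ } \tag{19}$$

By Theorem 2, the hypothesis covers the patient demon and any optimal one. For them, and for every $\tau$, the discord tends continuously to $1$ as $b\to\frac12$, with exponent $\frac12$.

*Proof.* By (3), the next estimate follows the reading if $|q|<s$. If $|q|>s$, it equals $\operatorname{sgn}q$, and $y\hat x$ has conditional mean $s|q|$. If $|q|=s$, that mean lies in $[0,1]$. Thus,

$$P(|q|<s)\le1-\mathcal D\le P(|q|\le s)+s\langle|q|\rangle. \tag{20}$$

Put $w=\Delta/\alpha$. The hypothesis, (6) and (7) imply

$$\langle q^2\rangle+\langle w^2\rangle\le\epsilon+O(\epsilon^{3/2}).$$

The balance relation for $V=m^2$ reads $2\alpha\langle qw\rangle+\alpha^2\langle w^2\rangle=\langle\sigma^2\rangle$. By (4), it gives $2\langle qw\rangle\ge\epsilon-O(\epsilon^2)$. Subtracting,

$$\langle(w-q)^2\rangle=O(\epsilon^{3/2}). \tag{21}$$

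Every nearly optimal demon thus spends at nearly the patient rate.

Next, let $s\le\ell\le\frac12$, and take the convex function $V$ whose derivative is $m$ clipped to $[-3\ell,3\ell]$. The quantity averaged on the right of (5) is nonnegative. When $|q|\le\ell$, it equals $\sigma^2/2\ge s^2/4$. The left side of (5) is at most $3\ell\alpha\langle|w|\rangle$. For small $\epsilon$, we conclude that

$$P(|q|\le\ell)\le13\,\ell/\sqrt\epsilon .$$

Since $s/\sqrt\epsilon=\sqrt\alpha$, the choice $\ell=s$ and (20) prove the upper bound in (19). The choice $\ell=\sqrt\epsilon/26$, allowed for small $\epsilon$, shows that $\langle|q|\rangle\ge\sqrt\epsilon/52$.

Finally, take $V=|m|$. From (3), $\mathbb E_q|q+\xi|=\max(|q|,s)$. Using (5) and (21),

$$sP(|q|<s)\ge\langle|m|-|q|\rangle\ge\alpha\langle w\operatorname{sgn}q\rangle\ge\alpha\left[\langle|q|\rangle-O(\epsilon^{3/4})\right].$$

Dividing by $s=\sqrt{\alpha\epsilon}$ gives the lower bound. ∎

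## 7. Discussion

For the two-state demon of [5], maximizing the work cycle by cycle is safe to within a factor of two. The full factor is lost in the limit of short cycles and little information per relaxation time. For weak measurements, the remedy needs no better hardware. The greedy demon sets $E\approx m$, while the patient one uses the same filter and sets $E\approx2m$.

The comparison also separates properties of the engine from properties of its controller. The jump in discord at $b=\frac12$ and the absence of discord for long cycles belong to the greedy rule. So does the waste of at least a third of the capacity at weak signal, since constant-energy cycles can recover all of it.

Our results complement the observation in [5] that the gain from extra information peaks at intermediate noise. That observation concerns the absolute gain, which must vanish along with $C$. The relative gain does not vanish: by (13) and (16), $W^*/W_1\to1+\coth\tau$ as $b\to\frac12$.

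Several questions remain. We have bounded $W^*$ at intermediate noise but have not calculated it, nor have we located the onset of discord for the optimal demon. Like [5], we have not charged the demon for its memory. It would also be interesting to know whether the factor of two survives for the continuous protocols of [4], for other sensors, or for more than two states.

## Appendix A. Calculation of the bounds

Throughout, $\delta=1-\lambda$.

### A.1. Upper bound

We prove (10). By symmetry, take $u\ge0$, and let $v=\operatorname{artanh}q$. If $\Delta\le0$, then $v\le u$, and convexity gives $\phi(m)-\phi(q)\ge v\Delta\ge u\Delta$. Since $u\Delta\le0$ and $\lambda<1$, (10) follows.

If $\Delta>0$, then $0\le\mu\le q<m$. Because $\phi''$ increases on $[q,m)$,

$$\phi(m)-\phi(q)\ge v\Delta+\frac{\Delta^2}{2(1-q^2)}.$$

Let $M=K-1+\lambda$, so that $\lambda s^2=\delta^2/M$. Split $\delta$ into $\delta_1=\delta(K-1)/M$ and $\delta_2=\delta\lambda/M$. Then (10) follows by adding the two inequalities

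$$\delta_2v\Delta-\frac{\lambda\Delta^2}{2(1-q^2)}\le\frac{\delta_2\delta\,q^2}{2M},\qquad\quad(u-v+\delta_1v)\,\Delta\le\frac{\delta_1\delta\,q^2}{2M}. \tag{A.1}$$

For the first, the maximum of the left side over $\Delta$ is $\delta_2^2v^2(1-q^2)/(2\lambda)$. It remains to note that $v^2(1-q^2)\le q^2$, because $v\le\sinh v$.

For the second, both sides vanish if $\tau=\infty$. Otherwise $q>\mu$, and convexity of the exponential gives

$$\Delta=(q-\mu)\left(e^{2\tau/(1+\mu)}-1\right)\le\frac{q-\mu}{1+\mu}\cdot\frac2{K-1}.$$

Define $\rho>0$ by $\Delta=2q\delta_1\rho/(K-1)$. The last inequality becomes $1+\mu\le(1+q)/(1+q\delta_1\rho)$, or

$$e^{2(v-u)}\ge1+\delta_1\rho\,(e^{2v}-1).$$

Since $\ln(1+\delta_1t)\ge\delta_1\ln(1+t)$ for $t\ge0$,

$$2(u-v+\delta_1v)\le\delta_1\ln\frac{1+q}{1+(2\rho-1)q}.$$

The second inequality in (A.1) thus holds if this logarithm is at most $q/(2\rho)$. That is clear for $\rho\ge1$. For $\rho<1$, the bound $\ln t\le(t-1)/\sqrt t$, valid for $t\ge1$, shows that the logarithm is at most $2q(1-\rho)/\sqrt Q$, where

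$$Q=1-q^2+2\rho q(1+q)\ge\min(1,4\rho).$$

Since $4\rho(1-\rho)\le\min(1,4\rho)\le\sqrt Q$, the proof is complete. ∎

### A.2. The greedy step

If $m=0$, the greedy choice is $u=0$. By symmetry, take $m>0$. A maximizer of $r$ exists and has $0<\mu<m$.

We first compare it with the trial value $u=m/2$, for which

$$\frac{m-\mu}{1+\mu}=\tfrac12\left[(1+m)e^{-m}-1+m\right]\ge\frac me .$$

The inequality holds because the middle expression is concave on $[0,1]$, with equality at both ends. By (2), the greedy work therefore obeys

$$r\ge\frac{m^2}{e(K+1)}. \tag{A.2}$$

At the maximizer, $1/u=-g'/g+(1-\mu^2)/(m-\mu)$, where $g'=dg/du$. For $\tau=\infty$, we have $g'=0$. Otherwise,

$$0\le-\frac{g'}g=\frac{2\tau e^{-2u}}{\exp[\tau(1+e^{-2u})]-1}\le\frac{2e^{-2u}}{1+e^{-2u}}=1-\mu .$$

In both cases,

$$u(1-\mu^2)\le m-\mu\le u(1-\mu)(1+m). \tag{A.3}$$

The left inequality implies $m\ge\tanh2u$, by concavity of $\tanh$. It also implies $u\le m$, since $m-\mu\le m(1-\mu^2)$. Hence $\Delta=r/u\ge m/[e(K+1)]$. The two inequalities together give $u=m/2+O(m^2)$. These are the facts used in sections 4.2 and 6.

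With $R=e^E-1-E$, the right inequality in (A.3) rearranges to

$$m\le E+(1-E)\frac R{2+R}.$$

If $E<m\le1$, the power series of $R$ gives $R\le\frac12E^2/(1-E/3)$. Then $R/(2+R)\le E^2/(4-\frac43E+E^2)\le0.3E^2$, so that $m\le E+0.3E^2(1-E)$. Consequently,

$$m\le1.075\,E,\qquad E\ge m-0.3\,m^2. \tag{A.4}$$

Both bounds are trivial if $E\ge m$.

### A.3. Lower bound

Let $c=2C\le2\ln2$ and

$$\kappa=\frac c{s^2}=\sum_{n\ge0}\frac{s^{2n}}{(n+1)(2n+1)}.$$

As a function of $s^2$, the product $\kappa(1-0.28s^2)$ is convex, since its series coefficients are positive from second order on. Its endpoint values are $1$ and $1.44\ln2<1$. Thus,

$$\kappa(1-0.28s^2)\le1,\qquad\text{or equivalently}\qquad\kappa\le1+0.28c. \tag{A.5}$$

Suppose, for a contradiction, that $W_{\rm g}<\lambda C/2=\lambda c/4$. Write $Z=\langle m^2\rangle$, $z=\langle q^2\rangle$, and $d=Z-z$. By (A.4), $m^2-q^2\le2m\Delta\le4.3\,r$. By (8), $(K+1)\lambda s^2=\delta^2+s^2(1-\delta^2)$. These relations, (A.2), and $e/4<0.68$ give

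$$d<1.075\,\lambda c,\qquad Z<0.68\,\kappa\left[\delta^2+s^2(1-\delta^2)\right]. \tag{A.6}$$

On the other hand, $\sigma^2$ is a convex function of $q^2$. The balance relation and Jensen's inequality imply

$$d=\langle\sigma^2\rangle\ge\frac{s^2(1-z)^2}{1-s^2z}. \tag{A.7}$$

We distinguish two cases.

*Case $\delta\ge0.1$.* Put $Y=1-Z$, $Y_0=1-0.68\delta^2$, and $X=1-0.68c>0$. By (A.5) and (A.6),

$$Y\ge Y_0-0.68c\,(1-0.72\delta^2)\ge Y_0X>0 .$$

Substituting $1-z=Y+d$ into (A.7) gives $s^2Y^2\le d\,(1-s^2-s^2Y)$. The last factor must be positive, and (A.5) and (A.6) then give

$$Y_0^2X^2\le Y^2<1.075\,\lambda\,(1-0.72c-cY_0X).$$

With $\zeta=(1-X)/X\ge0$, the final factor divided by $X^2$ equals $1+(\delta^2-\frac9{17})\zeta-\frac1{17}\zeta^2$. Maximizing over $\zeta\ge0$, and writing $t_+=\max(t,0)$, we find

$$Y_0^2<1.075\,(1-\delta)\left[1+\tfrac{17}4\left(\delta^2-\tfrac9{17}\right)_+^2\right]. \tag{A.8}$$

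But

$$Y_0^2\ge2Y_0-1\ge1.075(1-\delta)\qquad\text{for }0.1\le\delta\le0.7,$$

$$Y_0^2\ge Y_0-\tfrac14\ge1.075(1-\delta)+0.07\qquad\text{for }0.7\le\delta\le1.$$

Since $Y_0$ is concave in $\delta$, the second inequality in each line need only be checked at the endpoints. In the first range, the square bracket in (A.8) equals one. In the second,

$$(1-\delta)\left(\delta^2-\tfrac9{17}\right)_+^2\le4(1-\delta)\left(\delta-\tfrac3{\sqrt{17}}\right)_+^2\le\tfrac{16}{27}\left(1-\tfrac3{\sqrt{17}}\right)^3<0.013,$$

so that the right side of (A.8) is below $1.075(1-\delta)+0.06$. Both ranges contradict (A.8).

*Case $\delta<0.1$.* Since $K\ge1$, equation (8) gives $s\le\delta/(1-\delta)<\frac19$. Hence $\kappa<1.004$, and (3) gives $|\xi|\le s/(1-s)\le1.25\,\delta$. By (A.6), $z\le Z<0.69(\delta^2+s^2)<0.02$. Then (A.7) gives $d\ge0.69s^2$, so that $z\le0.69\,\delta^2$.

Take $V=\frac12m^2-\frac1{10}|m|^3$, which is convex on $[-1,1]$. By (A.4), $V(m)-V(q)\le V'(m)\Delta\le E\Delta=2r$. Since $V''=1-0.6|m|$ has Lipschitz constant $0.6$, Taylor's theorem gives

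$$V(q+\xi)-V(q)\ge V'(q)\,\xi+\tfrac12\xi^2\left(1-0.6|q|-0.2|\xi|\right).$$

Averaging with (4) and (5),

$$4W_{\rm g}/s^2\ge1-2z-0.6\sqrt z-0.25\,\delta\ge1-0.9\,\delta .$$

Finally, (A.5) gives $1/\kappa\ge1-0.28s^2\ge1-0.04\,\delta$. Thus $4W_{\rm g}/c\ge1-\delta=\lambda$, again a contradiction. This completes the proof of Theorem 1. ∎
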